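\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of Optimality in Reinforcement Learning with Non-Cumulative Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The addition in the Bellman update can be replaced by another operation in order to optimize a \emph{non-cumulative} objective. Cui and Yu showed that the resulting value iteration converges if the operation is nonexpansive in the continuation value, and that its greedy policy is optimal in a deterministic environment if the operation is also monotone. In this paper, we deduce the second statement from the first with one inequality. Specifically, we regard a single trajectory as a Markov decision process with one action, and run value iteration on it from two starting points. The first run computes the objective. The second never exceeds the converged value function, and stays equal to it if the trajectory is greedy. The two runs have the same limit. This proves at once that the objective exists, that the converged value bounds it under every policy, and that the greedy policy attains the bound. No policy operator, tail estimate, or second convergence argument is needed. The classical proof of convergence is included, so the paper is self-contained.
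\end{abstract}

\section{Introduction}
An agent in a Markov decision process (MDP) is usually judged by the discounted sum of its rewards. Some tasks call for a different measure. The rate of a route in a communication network, for example, is that of its weakest link. To handle such tasks, Cui and Yu \cite{cui} substitute a general operation $g$ for the addition in the Bellman update. Their main result has two parts: value iteration \emph{converges} under a Lipschitz condition on $g$, and its greedy policy is \emph{globally optimal} if, in addition, $g$ is monotone and the MDP is deterministic.

In the dynamic programming literature, results of this kind go back to the contraction arguments of Shapley \cite{shapley} and Blackwell \cite{blackwell}, and to their abstract form due to Denardo \cite{denardo}; see also \cite{abstractdp}. Short recent treatments include \cite{light} for cumulative rewards and \cite{sargent,peng} for order-preserving operators. In economics, nested objectives are known as recursive utilities \cite{koopmans}, and are constructed by a contraction argument of their own \cite{lucas,boyd}. Bloise, Le Van, and Vailakis \cite{bloise} trace non-uniqueness in the Bellman equation to non-uniqueness in the recursion that defines the utility. In reinforcement learning, broader frameworks for aggregating rewards appear in \cite{tang,rosas}.

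In this paper, we shorten the passage from convergence to optimality. The convergence theorem holds for every MDP, and a trajectory is itself an MDP whose states are the time steps. Applied to that MDP, the theorem supplies every limit that the optimality proof needs, and only one inequality remains to be checked. Since the argument never asks how the trajectory was chosen, it covers randomized and history-dependent policies with no further work.

The ingredients are known. The recursion along a fixed plan is the Koopmans operator of recursive utility theory \cite{lucas,boyd,bloise}. Reading a \emph{stationary policy} as a one-action MDP is a textbook device \cite{dpoc}. Bounding a fixed point by iterating an inequality is standard \cite{denardo}, \cite[Lemma~2.2]{peng}. Our contribution is to apply the one-action device to a \emph{realized trajectory}, which makes the other steps of the usual proofs unnecessary. For the convergence part, we give the classical argument and claim no improvement on it.

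Section~\ref{sec:form} sets up the problem. Section~\ref{sec:main} states the two theorems, compares the proof with earlier ones, and lists examples. Section~\ref{sec:app} treats terminating processes and undiscounted routing, and Section~\ref{sec:conc} concludes. The theorems are proved in the appendices.

\section{Optimal Control \& Reinforcement Learning Formulation}\label{sec:form}
\subsection{Markov Decision Processes}
Let $\mathcal{V}$ be the set of admissible state-action pairs of a single-agent, fully observable MDP, with at least one action in each state. Executing $(s,a)\in\mathcal{V}$ produces a random reward $r\in\mathbb{R}$ and a random next state $s'$. The MDP is \emph{deterministic} if $r$ and $s'$ are functions of $(s,a)$. A \emph{policy} is any rule for choosing actions; it may use the whole history and may randomize. A \emph{trajectory} is a sequence $(s_t,a_t,r_t)_{t\geq1}$ that the MDP can produce under some choice of actions.

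A \emph{value function} is a bounded function $Q:\mathcal{V}\to\mathbb{R}$. We write $\|Q\|$ for its supremum norm, and compare functions entry by entry. For finite $\mathcal{V}$, these are the vectors in $\mathbb{R}^{|\mathcal{V}|}$ used in \cite{cui}. We allow $\mathcal{V}$ to be infinite, and read $\max$ as a supremum where necessary.\footnote{If transitions have continuous distributions, value functions are understood to lie in a class of measurable functions that contains $0$, is closed under uniform limits, and is preserved by the update (\ref{eq:F}). The bounded measurable functions will do when the action set is countable and $g$ is measurable. Deterministic MDPs need no such restriction.} An action $a$ is \emph{greedy} for $Q$ at $s$ if $Q(s,a)=\max_{a'}Q(s,a')$. A policy is greedy if it takes only greedy actions, with ties broken in any manner.

\subsection{Non-Cumulative Objectives}
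Fix a discount factor $\gamma\in(0,1)$ and an operation $g:\mathbb{R}\times\mathbb{R}\to\mathbb{R}$. The objective in \cite{cui} is the infinite nesting $g(r_1,\gamma g(r_2,\dots))$, that is,
\begin{align}
u&=\lim_{n\to\infty}u_n,\label{eq:u}\\
u_n&=g\Big(r_1,\gamma g\big(r_2,\dots,\gamma g(r_n,0)\cdots\big)\Big).\label{eq:un}
\end{align}
The choice $g(r,b)=r+b$ gives the discounted sum. We do not assume that the limit exists; its existence is part of Theorem~\ref{thm:2}. A policy is \emph{globally optimal} if it maximizes the expectation of $u$ from every initial state.

\section{Convergence and Optimality of Generalized Bellman Updates}\label{sec:main}
\subsection{The Generalized Update}
One step of value iteration replaces $Q$ by $FQ$, where
\begin{equation}\label{eq:F}
(FQ)(s,a)=\mathbb{E}\Big[g\big(r,\gamma\max_{a'}Q(s',a')\big)\,\Big|\,s,a\Big].
\end{equation}
This is the mapping $F^*$ of \cite{cui}. We call the quantity inside the expectation the \emph{target}. Throughout, we assume that $F0$, the update of the zero function, is well defined and bounded. This is necessary for $F$ to map value functions to value functions, which \cite{cui} presupposes.

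\subsection{Condition for Convergence}
The first part of the result is \cite[Theorem~1]{cui}. It requires neither determinism nor monotonicity.

\begin{theorem}\label{thm:1}
Suppose that
\begin{equation}\label{eq:lip}
|g(r,b)-g(r,c)|\leq|b-c|\quad\forall r,b,c\in\mathbb{R}.
\end{equation}
Then, on any MDP, $F$ has exactly one fixed point $Q^*$, and $F^nQ\to Q^*$ uniformly for every value function $Q$.
\end{theorem}

Appendix~\ref{app:1} gives the proof.

\subsection{Optimality with Deterministic Transitions and Rewards}
The second part is \cite[Theorem~2]{cui}, which we state trajectory by trajectory.

\begin{theorem}\label{thm:2}
Suppose that the MDP is deterministic, that (\ref{eq:lip}) holds, and that
\begin{equation}\label{eq:mono}
b\geq c\ \Longrightarrow\ g(r,b)\geq g(r,c)\quad\forall r,b,c\in\mathbb{R}.
\end{equation}
Then, along every trajectory,
\begin{itemize}
\item[(i)] the limit $u$ exists;
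\item[(ii)] $u\leq Q^*(s_1,a_1)$;
\item[(iii)] $u=Q^*(s_1,a_1)$ if $a_2,a_3,\dots$ are greedy for $Q^*$.
\end{itemize}
Consequently, every policy that is greedy for $Q^*$ is globally optimal.
\end{theorem}

Appendix~\ref{app:2} gives the proof. It applies Theorem~\ref{thm:1} to the one-action MDP
\begin{equation}\label{eq:chain}
1\xrightarrow{\ r_1\ }2\xrightarrow{\ r_2\ }3\xrightarrow{\ r_3\ }\cdots,
\end{equation}
started once from zero and once from the values of $Q^*$ along the trajectory.

The same application shows that the definition (\ref{eq:u}) involves no arbitrary choice. Any other constant in place of the innermost $0$ gives the same limit. Moreover, $u$ is the first entry of the only bounded sequence that satisfies $x_t=g(r_t,\gamma x_{t+1})$ for all $t$.

\subsection{Comparison with Earlier Proofs}
We compare proofs by the separate arguments they need once Theorem~\ref{thm:1} is available. The shortest earlier routes known to us, adapted to the present setting, are the following.

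\subsubsection{Policy Operators}
The proofs in \cite{cui,denardo,peng} attach an operator $F^\pi$ to each stationary policy $\pi$, and compare its fixed point with $Q^*$. The comparison takes only a few lines in \cite[Theorem~3.2]{peng}. One must still identify the fixed point with the objective, and treat nonstationary policies separately.

For randomized policies, the identification can fail even in a deterministic MDP. Take $g=\max$ and $\gamma=1/2$. Let the first two rewards be $1$ and $0$, let a fair coin choose between actions paying $0$ and $8$ at the third step, and let all later rewards be $0$. The expected objective is $3/2$. The operator $(F^\pi Q)(s,a)=\mathbb{E}\,g(r,\gamma Q(s',a'))$ of \cite{cui}, in which $a'\sim\pi(s')$, has a fixed point equal to $2$ at the second step and to $1$ at the first. An upper bound on this fixed point therefore does not by itself bound the expected objective.

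\subsubsection{Unrolling the Bellman Equation}
One can substitute the Bellman inequality into itself $n$ times along a trajectory, as is done for sums in \cite[Ch.~4]{stokey}. Claims (ii) and (iii) then need a second estimate, which shows that the influence of the innermost term vanishes. Claim (i) needs a further convergence argument, such as the contraction on sequence space in \cite{lucas,boyd}.

\subsubsection{Finite Horizons}
As is done for sums in \cite[Ch.~1]{dpoc}, one can show by induction that $u_n\leq(F^n0)(s_1,a_1)$. This gives (ii) for $\limsup u_n$. Claim (iii) then needs a separate argument with the operator of the greedy policy, and claim (i) needs another.

Each route contains an order comparison together with additional arguments. Appendix~\ref{app:2} keeps only the comparison, and reads all three claims from the single line (\ref{eq:end}). In exchange, Theorem~\ref{thm:1} is stated for infinite state spaces, which does not lengthen its proof. The saving is in the number of steps; the underlying principles are still contraction and monotonicity.

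\subsection{Examples of Objectives and Update Operations}
Together, (\ref{eq:lip}) and (\ref{eq:mono}) say that every difference quotient of $b\mapsto g(r,b)$ lies in $[0,1]$. This holds for a continuous, piecewise smooth function whose derivative lies in $[0,1]$, which settles the three examples of \cite{cui}.

\subsubsection{Bottleneck Reward}
For $g(r,b)=\min(r,b)$, the derivative is $1$ when $b<r$ and $0$ when $b>r$.

\subsubsection{Maximum Reward}
For $g(r,b)=\max(r,b)$, these two values are exchanged.

\subsubsection{Harmonic Mean Reward}
Let $g(r,b)=rb/(r+b)$ when $r,b>0$, and let $g(r,b)=0$ otherwise. This function is continuous in $b$, with derivative $r^2/(r+b)^2$ or $0$.

\section{Applications to Episodic Problems}\label{sec:app}
\subsection{Processes with Terminal States}
On a step that ends an episode, the target in (\ref{eq:F}) is replaced by a prescribed value $h(r)$ that does not involve $Q$. The usual choices are $h(r)=g(r,0)$ and, in bottleneck routing, $h(r)=r$. The objective of an episode of length $T$ is (\ref{eq:un}) with $n=T$ and with $h(r_T)$ in place of $g(r_T,0)$.

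Both theorems hold with the same proofs. In Appendix~\ref{app:1}, the two targets on a terminating step are equal. In Appendix~\ref{app:2}, the MDP (\ref{eq:chain}) of such an episode terminates at step $T$. There $(Hx)_T=h(r_T)=q_T$ for every $x$, and $(H^n0)_1=u$ for all $n\geq T$.

\subsection{Undiscounted Routing on a Graph}
The graph experiment of \cite{cui} uses $g=\min$ and $h(r)=r$ on an acyclic graph. It sets $\gamma=1$, outside the range assumed so far. However, Appendix~\ref{app:2} uses $\gamma<1$ and (\ref{eq:lip}) only through the conclusion of Theorem~\ref{thm:1}.

That conclusion holds for $\gamma=1$ in any finite deterministic MDP whose episodes all end within $T$ steps. Indeed, by induction on $n$, the entry $(F^nQ)(s,a)$ is independent of $Q$ whenever all episodes starting with $(s,a)$ end within $n$ steps. Hence $F^T$ has a constant value $Q^*$, and $F^{T+k}Q=F^T(F^kQ)=Q^*$ for all $k\geq0$. The same applies to the MDP (\ref{eq:chain}) of each episode. Thus Theorem~\ref{thm:2} holds here too, and greedy routing finds a route of maximum bottleneck rate.

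The bound on episode length cannot simply be dropped. Consider a node with a link of rate $1$ to the destination and a self-loop of rate $2$. With $\gamma=1$, assigning the value $1$ to the link and any value in $[1,2]$ to the loop gives a fixed point. For each of these fixed points, looping forever is greedy.

\section{Conclusion}\label{sec:conc}
This paper derives the optimality guarantee for generalized Bellman updates from the convergence guarantee. The objective of a trajectory is the limit of value iteration on that trajectory, and the limit does not depend on the starting point. Starting from $Q^*$ shows that no trajectory exceeds the converged value and that greedy trajectories attain it. The whole proof uses each of the two conditions on $g$ once.

\appendices

\section{Proof of Theorem~\ref{thm:1}}\label{app:1}
This is the contraction argument of \cite{banach,shapley}, written out in full.

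\begin{proof}
At any state, the maxima of two value functions $Q$ and $Q'$ over the actions differ by at most $\|Q-Q'\|$. By (\ref{eq:lip}), their targets differ by at most $\gamma\|Q-Q'\|$. Taking $Q'=0$ shows that $FQ$ is well defined and bounded. Taking expectations gives $\|FQ-FQ'\|\leq\gamma\|Q-Q'\|$, and hence
\begin{equation}\label{eq:contract}
\|F^nQ-F^nQ'\|\leq\gamma^n\|Q-Q'\|.
\end{equation}
With $Q'=FQ$, this shows that the increments of $F^nQ$ have summable norms. So $F^nQ$ converges uniformly to a value function $Q^*$, which by (\ref{eq:contract}) does not depend on $Q$. Since $F$ is continuous, $FQ^*=\lim_nF^{n+1}Q=Q^*$. Any fixed point is the limit of its own iterates, and so equals $Q^*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:2}}\label{app:2}
\begin{proof}
Fix a trajectory. Consider the MDP with states $1,2,\dots$ whose only action at state $t$ pays $r_t$ and leads to $t+1$. Its update (\ref{eq:F}) acts on bounded sequences by
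\begin{equation*}
(Hx)_t=g(r_t,\gamma x_{t+1}),
\end{equation*}
so $(H^n0)_1=u_n$. The sequence $(H0)_t=(F0)(s_t,a_t)$ is bounded, so Theorem~\ref{thm:1} applies to $H$.

Let $q_t=Q^*(s_t,a_t)$, which is also bounded. If $x\leq q$, then (\ref{eq:mono}), determinism, and $FQ^*=Q^*$ give
\begin{equation}\label{eq:step}
(Hx)_t\leq g\big(r_t,\gamma\max_aQ^*(s_{t+1},a)\big)=q_t.
\end{equation}
Hence $H^nq\leq q$ for all $n$. If $a_2,a_3,\dots$ are greedy, then (\ref{eq:step}) is an equality for $x=q$, and so $H^nq=q$. By Theorem~\ref{thm:1}, the iterates of $0$ and of $q$ converge to the same limit. Therefore
\begin{equation}\label{eq:end}
u=\lim_{n}(H^n0)_1=\lim_{n}(H^nq)_1\leq Q^*(s_1,a_1),
\end{equation}
with equality in the greedy case. This proves (i)--(iii).

From $s_1$, a greedy policy thus obtains exactly $\max_aQ^*(s_1,a)$. Any policy obtains at most this on every realization, and therefore in expectation.
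\end{proof}

\end{document}
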